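# A Short Convergence Proof for the FSS Saddle Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal, Bhadra, Bhattacharyya and Nemirovski (2012) train robust kernel classifiers with FSS, a restarted Mirror Prox method for saddle functions that are affine in one variable and strongly concave in the other. Their main result is that the duality gap decreases linearly at first, and then as $O(1/T^2)$ after $T$ steps. We give a short, self-contained proof for the same algorithm, with the same hypotheses and constants, in arbitrary norms and on a possibly unbounded domain. The proof keeps one quadratic term when the iterates are averaged. The resulting inequality gives both the contraction needed for restarting and the global bound on the gap. It also shows that the assumed bound on the initial distance to the solution can be replaced by a computable test.

**Keywords:** saddle point problems, Mirror Prox, restarts, strong concavity

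## 1. Introduction

A support vector machine with an uncertain kernel matrix $\overline{\mathbf K}+\sum_l x_l\mathbf K_l$ can be trained against the worst choice of the weights $x$ by solving

$$\min_{x\in X}\max_{y\in Y}\ \phi(x,y). \tag{1}$$

Here $\phi(x,y)=\sum_i y_i-\frac12y^\top D(\overline{\mathbf K}+\sum_l x_l\mathbf K_l)Dy$, the weights are nonnegative, and $D$ is the diagonal matrix of labels. This function is affine in $x$, and it is strongly concave in $y$ when $\overline{\mathbf K}$ is positive definite.

For smooth problems (1) with these two properties, Ben-Tal et al. (2012) proposed the Fixed Step-size per Stage (FSS) algorithm. Their main theorem, Proposition 2 of that paper, gives its rate of convergence. We prove this theorem in full from one lemma, using only textbook facts about convex functions.

Section 2 explains the idea, and Section 3 compares it with earlier arguments. Section 4 states the assumptions, the algorithm and the result. The complete proof is in Appendix A.

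### 1.1 Notation

The Euclidean spaces $\mathcal X$ and $\mathcal Y$ each carry an arbitrary norm. We write $\|\cdot\|$ for both norms and $\|\cdot\|_*$ for their conjugates. The components of $z\in\mathcal X\times\mathcal Y$ are $x_z$ and $y_z$. For a convex function on a set $U$, the set of points at which it has a subgradient is $U^o$.

## 2. Motivation: From a Local Bound to a Global One

A stage of FSS starts from a point $\bar y$ within distance $2\rho$ of the solution $y_*$, and returns a pair $(\hat x,\hat y)$. The duality gap of this pair is the maximum over $Y$ of the concave function

$$F(y)=\phi(\hat x,y)-\min_{x\in X}\phi(x,\hat y).$$

Two things must be shown: that $\|\hat y-y_*\|\le\rho$, and that $F\le\theta\rho^2/2$ on all of $Y$, where $\theta$ is the modulus of strong concavity. The usual Mirror Prox estimate gives neither directly. It bounds $F$ by $\theta\rho^2/2$ only within distance $4\rho$ of $\bar y$.

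That estimate discards a term. On the same ball, the same computation gives

$$F(y)\le\frac\theta2\left(\rho^2-\|y-\hat y\|^2\right).$$

Both conclusions can be read from this inequality. Since $F(y_*)\ge0$, the solution is within distance $\rho$ of $\hat y$. Since $F$ is nonnegative at $\hat y$ and nonpositive at distance $\rho$ from it, concavity keeps $F$ nonpositive farther out.

## 3. Related Work

FSS is a variant of the MPb algorithm of Juditsky and Nemirovski (2011), which restarts the Mirror Prox method of Nemirovski (2004). The analysis in Ben-Tal et al. (2012, Appendix A), itself presented as a simplification of the one for MPb, has four parts.

1. A weighted norm is built on the product space. The Lipschitz constant of the gradient field in this norm is bounded through the spectral norm of a $2\times2$ matrix.
2. The Mirror Prox inequality is proved and summed. This bounds a gap in which the primal objective is replaced by a maximum over a ball.
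3. The restricted and unrestricted objectives are shown to agree at the output. The argument is by contradiction and applies strong concavity at a maximizer on the boundary of the ball.
4. Strong concavity of the dual objective converts the gap bound into a distance bound.

Part 1 can already be avoided by known means. Cohen et al. (2021) analyze Mirror Prox under a three-point condition, relative Lipschitzness, which they verify block by block with Young's inequality. Our derivation of (10) below is their argument, and we claim no novelty for it. It leaves parts 3 and 4 in place. A restricted gap and a localized best response also appear in the later restart analysis of Zhao (2019, Proposition 4.1).

Our contribution is to replace parts 3 and 4 by the argument of Section 2. It needs no restricted objective, no constrained maximizer, no comparison with the saddle value and no growth estimate for the dual objective. Strong concavity of $\phi$ is applied once. We know of no earlier proof along these lines, but the ingredients have precedents. Nesterov and Scrimali (2006) add a quadratic term to the merit function of a variational inequality that is strongly monotone in all variables. Passing from a ball to the whole domain along a segment is a standard device, used for restricted merit functions by Nesterov (2007).

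Other algorithms attain similar rates. The single-loop methods of Chambolle and Pock (2016) and Hamedani and Aybat (2018) need the strong convexity to be Euclidean or to hold relative to the distance-generating function. The method of Thekumparampil et al. (2019) does not need affinity, but loses logarithmic factors. These results do not imply the theorem considered here.

## 4. The FSS Algorithm and Its Convergence

This section recalls the setting of Ben-Tal et al. (2012, Section 5) and states their theorem with its absolute constants made explicit.

### 4.1 Assumptions

A distance-generating function (d.-g.f.) for a closed convex set $U$ is a continuous convex function $f$ on $U$ with a continuous selection $f'$ of subgradients on $U^o$ such that

$$\langle f'(u)-f'(v),u-v\rangle\ge\mu\|u-v\|^2\qquad(u,v\in U^o)$$

holds with $\mu=1$. For any modulus $\mu>0$, such a function has a unique minimizer on $U$, this minimizer lies in $U^o$, and for all $u\in U$,

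$$\begin{array}{lll}
(a)& f(u)\ge f(v)+\langle f'(v),u-v\rangle+\frac\mu2\|u-v\|^2 &\text{if } v\in U^o,\\[2pt]
(b)& \langle f'(v),u-v\rangle\ge0 &\text{if } v \text{ is the minimizer.}
\end{array}\tag{2}$$

These standard facts, which the original proof also uses, are verified in Appendix B.

Let $X\subset\mathcal X$ be convex and compact, let $Y\subset\mathcal Y$ be convex and closed, and put $Z=X\times Y$. We are given a d.-g.f. $\omega_X$ for $X$, minimized at $x_\omega$, and a d.-g.f. $\omega_{\mathcal Y}$ for the whole space $\mathcal Y$, minimized at $0$. Set

$$\Omega_X=\max_{x\in X}\omega_X(x)-\omega_X(x_\omega),\qquad \Omega_{\mathcal Y}=\max_{\|y\|\le1}\omega_{\mathcal Y}(y)-\omega_{\mathcal Y}(0).$$

The function $\phi:Z\to\mathbb R$ is subject to three conditions.

**A.1.** It is continuously differentiable, and strongly concave in $y$ with modulus $\theta>0$:
$$\langle\phi'_y(x,y')-\phi'_y(x,y),y-y'\rangle\ge\theta\|y-y'\|^2 .$$

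**A.2.** Its gradient is Lipschitz continuous.

**A.3.** It is affine in $x$.

Let $G=(G_x,G_y)=(\phi'_x,-\phi'_y)$. By A.3, $G_x$ does not depend on $x$. By A.2 we can therefore fix constants $L_{xy},L_{yy}$ such that, for all $z,w\in Z$,

$$\begin{aligned}
\|G_x(w)-G_x(z)\|_*&\le L_{xy}\|y_w-y_z\|,\\
\|G_y(w)-G_y(z)\|_*&\le L_{xy}\|x_w-x_z\|+L_{yy}\|y_w-y_z\|.
\end{aligned}\tag{3}$$

As is implicit in the original definition of the algorithm, $\Omega_X$, $\Omega_{\mathcal Y}$ and $L_{xy}$ are positive.

The dual objective is $\underline\phi(y)=\min_{x\in X}\phi(x,y)$, and $y_*$ is its unique maximizer on $Y$. Accuracy is measured by the duality gap

$$\varepsilon_{\rm sad}(x,y)=\max_{y'\in Y}\phi(x,y')-\underline\phi(y).$$

### 4.2 The Algorithm

Stage $s=0,1,\dots$ receives a point $\bar y_s\in Y$ and a radius $R_s>0$, which are meant to satisfy

$$\|\bar y_s-y_*\|\le R_s/2. \tag{$I_s$}$$

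With $\gamma_s=R_s\sqrt{\Omega_{\mathcal Y}/\Omega_X}$, define

$$\begin{aligned}
h_s(x,y)&=\gamma_sL_{xy}\,\omega_X(x)+\Big(\frac{L_{xy}}{\gamma_s}+L_{yy}\Big)R_s^2\,\omega_{\mathcal Y}\Big(\frac{y-\bar y_s}{R_s}\Big),\\
\mathcal L_s&=2L_{xy}\sqrt{\Omega_X\Omega_{\mathcal Y}}\,R_s+L_{yy}\Omega_{\mathcal Y}R_s^2,\qquad
N_s=\Big\lceil\frac{32\mathcal L_s}{\theta R_s^2}\Big\rceil .
\end{aligned}\tag{4}$$

Within the stage, write $V_z(u)=h_s(u)-h_s(z)-\langle h_s'(z),u-z\rangle$.

1. *Initialization.* Start from $z_1=(x_\omega,\bar y_s)$, the minimizer of $h_s$ on $Z$.

2. *Steps.* For $t=1,\dots,N_s$, compute
$$\begin{aligned}
w_t&=\operatorname*{argmin}_{u\in Z}\{\langle G(z_t),u\rangle+V_{z_t}(u)\},\\
z_{t+1}&=\operatorname*{argmin}_{u\in Z}\{\langle G(w_t),u\rangle+V_{z_t}(u)\}.
\end{aligned}\tag{5}$$

3. *Output.* Return $(x^s,y^s)=N_s^{-1}\sum_t w_t$, and set $\bar y_{s+1}=y^s$ and $R_{s+1}=R_s/2$.

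Equations (16)–(18) of Ben-Tal et al. (2012) use the function $\omega_s=h_s/\mathcal L_s$ and the stepsize $\tau_s=1/\mathcal L_s$. Up to additive constants, the objectives in (5) are theirs multiplied by $\mathcal L_s$. The iterates and stage lengths are therefore identical.

### 4.3 Convergence

Let $M_s=N_0+\dots+N_s$ count the steps taken to reach $(x^s,y^s)$, and put

$$P=\frac{L_{xy}\sqrt{\Omega_X\Omega_{\mathcal Y}}}{\theta R_0},\qquad Q=\frac{L_{yy}\Omega_{\mathcal Y}+\theta}{\theta},\qquad s^*=\max\{s\ge0:\ P2^s\le Q(s+1)\},$$

with $s^*=-1$ if no $s$ qualifies.

**Proposition 1 [Ben-Tal et al., 2012]** *Assume A.1–A.3 and $(I_0)$. For every $s\ge0$, the relation $(I_s)$ holds, and*

$$\varepsilon_{\rm sad}(x^s,y^s)\le\theta R_0^2\,2^{-2s-5},\qquad M_s\le128P2^s+32Q(s+1). \tag{6}$$

*Moreover,*

$$\begin{aligned}
s\le s^*&\ \Rightarrow\ M_s\le160\,Q(s+1),\\
s>s^*&\ \Rightarrow\ M_s\le160\,P2^s\quad\text{and}\quad\varepsilon_{\rm sad}(x^s,y^s)\le\frac{800\,L_{xy}^2\Omega_X\Omega_{\mathcal Y}}{\theta M_s^2}.
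\end{aligned}$$

**Proof** The proof is given in Appendix A. ■

### 4.4 Remarks

To bound the gap, our proof uses $(I_s)$ only through its consequence

$$\|y^s-\bar y_s\|\le3R_s/4, \tag{7}$$

which does not involve the unknown point $y_*$. This gives a small addition to the theorem.

**Corollary 2** *Assume A.1–A.3, and run a stage from any $\bar y_s\in Y$ and any $R_s>0$. If (7) holds, then $\varepsilon_{\rm sad}(x^s,y^s)\le\theta R_s^2/32$ and $(I_{s+1})$ holds.*

**Proof** The proof is given in Appendix A.3. ■

Thus a valid $R_0$ need not be known. One can repeat stage $0$, doubling $R_0$ each time, until (7) holds. This happens at the latest when $R_0\ge2\|\bar y_0-y_*\|$. No trial is longer than the first, because $N_0$ is nonincreasing in $R_0$.

## 5. Conclusion

The convergence theorem for FSS follows from the usual Mirror Prox summation, provided the quadratic term supplied by strong concavity is carried through the averaging. One inequality then locates the solution and bounds the gap on the whole domain. It also lets the algorithm check its own choice of radius.

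## Appendix A. Proof of the Convergence Result

Fix a stage $s$, and put

$$\rho=R_s/4,\qquad F(y)=\phi(x^s,y)-\underline\phi(y^s).$$

The function $F$ is concave, and $\varepsilon_{\rm sad}(x^s,y^s)=\max_YF$.

### A.1 The Key Lemma

**Lemma 3** *For every $y\in Y$ with $\|y-\bar y_s\|\le4\rho$,*

$$F(y)\le\frac\theta2\left(\rho^2-\|y-y^s\|^2\right). \tag{8}$$

**Proof** We omit the index $s$ from $h,\gamma,\mathcal L$ and $N$. Take any $x\in X$ and let $u=(x,y)$.

Consider one step $(z,w,z_+)=(z_t,w_t,z_{t+1})$. The optimality conditions (2.b) for the two problems in (5) are

$$\begin{aligned}
\langle G(z),w-z_+\rangle&\le\langle h'(w)-h'(z),z_+-w\rangle=V_z(z_+)-V_w(z_+)-V_z(w),\\
\langle G(w),z_+-u\rangle&\le\langle h'(z_+)-h'(z),u-z_+\rangle=V_z(u)-V_{z_+}(u)-V_z(z_+),
\end{aligned}\tag{9}$$

where the equalities follow by expanding $V$. Let $p,q$ be the norms of the $x$- and $y$-components of $w-z$, and let $p',q'$ be those of $w-z_+$. Using in turn (3), Young's inequality, and (2.a) for the two terms of $h$, we get

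$$\begin{aligned}
\langle G(w)-G(z),w-z_+\rangle&\le L_{xy}(qp'+pq')+L_{yy}qq'\\
&\le\gamma L_{xy}\frac{p^2+p'^2}{2}+\Big(\frac{L_{xy}}\gamma+L_{yy}\Big)\frac{q^2+q'^2}{2}\\
&\le V_z(w)+V_w(z_+).
\end{aligned}$$

Adding this to the two inequalities in (9) gives

$$\langle G(w),w-u\rangle\le V_z(u)-V_{z_+}(u). \tag{10}$$

Affinity in $x$ and strong concavity in $y$, in the form (2.a), bound the left side from below:

$$\phi(x_w,y)-\phi(x,y_w)+\frac\theta2\|y-y_w\|^2\le\langle G(w),w-u\rangle .$$

This lower bound, including its quadratic term, is convex in $w$. Averaging over the steps, with Jensen's inequality on the left and telescoping on the right, we obtain

$$\phi(x^s,y)-\phi(x,y^s)+\frac\theta2\|y-y^s\|^2\le\frac{V_{z_1}(u)}N .$$

Since $z_1$ minimizes $h$ and $\|y-\bar y_s\|\le R_s$, relations (2.b) and (4) give

$$V_{z_1}(u)\le h(u)-h(z_1)\le\mathcal L\le N\theta\rho^2/2 .$$

Maximizing over $x\in X$ proves (8). ■

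### A.2 Proof of Proposition 1

We argue by induction on $s$, so suppose that $(I_s)$ holds.

*The distance.* We have $\|y_*-\bar y_s\|\le2\rho$ and $F(y_*)\ge\underline\phi(y_*)-\underline\phi(y^s)\ge0$. Hence (8) gives $\|y_*-y^s\|\le\rho$, which is $(I_{s+1})$. It follows that $\|y^s-\bar y_s\|\le3\rho$, which is (7).

*The gap.* By (7), inequality (8) applies at every point of $Y$ within distance $\rho$ of $y^s$, so $F\le\theta\rho^2/2$ at those points. For any other $y\in Y$, let $\lambda=\rho/\|y-y^s\|<1$. The point $y'=(1-\lambda)y^s+\lambda y$ is at distance exactly $\rho$ from $y^s$. By (8), concavity, and $F(y^s)=\phi(x^s,y^s)-\underline\phi(y^s)\ge0$,

$$0\ge F(y')\ge(1-\lambda)F(y^s)+\lambda F(y)\ge\lambda F(y). \tag{11}$$

Thus $\max_YF\le\theta\rho^2/2=\theta R_0^22^{-2s-5}$.

*The number of steps.* By (4), $N_i\le64P2^i+32Q$, and summing gives the second bound in (6). The sequence $2^s/(s+1)$ is nondecreasing, so $P2^s\le Q(s+1)$ holds exactly when $s\le s^*$. This gives the bound on $M_s$ in each of the two cases. For $s>s^*$, substituting $2^{-s}\le160P/M_s$ into the first bound in (6) gives the last claim. ■

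### A.3 Proof of Corollary 2

Lemma 3 does not assume $(I_s)$, and the paragraph on the gap uses only that lemma and (7). The gap bound therefore holds. If $y_*\ne y^s$, then $F(y_*)\ge\underline\phi(y_*)-\underline\phi(y^s)>0$, because $y_*$ is the unique maximizer of $\underline\phi$. So (11) rules out $\|y_*-y^s\|>\rho$, and $(I_{s+1})$ holds. ■

## Appendix B. Standard Facts on Strongly Convex Functions

We verify (2). By continuity it suffices to take $u$ in the relative interior of $U$. For $v\in U^o$, the points $v_t=v+t(u-v)$, $0\le t\le1$, then all lie in $U^o$. The convex function $t\mapsto f(v_t)$ has the continuous subgradient $g(t)=\langle f'(v_t),u-v\rangle$, which is therefore its derivative. Integrating $g(t)\ge g(0)+\mu t\|u-v\|^2$ gives (2.a).

By (2.a), $f$ has bounded sublevel sets, so it has a minimizer $v$. Zero is a subgradient at $v$, so $v\in U^o$. Minimality gives $g(0)\ge0$, which is (2.b). Uniqueness follows from (2.a) and (2.b).

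The problems in (5) split into an $x$-part and a $y$-part, and these facts apply to each. In particular, all iterates are well defined and lie in $X^o\times Y$.
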